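\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}[remark]{Example}

\title{A Short Proof of Local Convergence\\ for Abstract Inertial Descent Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof of Ochs's local convergence theorem for abstract inertial descent methods is given. It rests on one inequality: the length of two consecutive steps is at most the decrease of a fixed function of the objective value. This function is the sum of a square root and a rescaled desingularizing function. The inequality telescopes, so no recursion between step lengths is needed, and the growth condition is used only once, at the minimizer itself. The argument also gives the optimal constant in the growth condition and removes that condition for iPiano with a convex non-smooth part.
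\end{abstract}

{\footnotesize
\noindent\textbf{\textit{Keywords ---}} \textit{Kurdyka--{\L}ojasiewicz inequality, local convergence, Heavy-ball method, iPiano}

\noindent\textbf{\textit{AMS (2010) ---}} \textbf{90C26, 90C30, 65K05}\par}

\section{Introduction}

A non-convex function is often well behaved only near its minimizers. To use such local information in the analysis of an algorithm, one has to know that iterates which start near a minimizer never leave its vicinity. Decreasing function values do not guarantee this. The iterates may drift along a valley of minimizers in many small steps, or jump to a deeper valley in one large step.

Ochs \cite{Ochs18} excluded both possibilities for a class of abstract descent methods that contains the Heavy-ball method \cite{Polyak64} and iPiano \cite{OCBP14}. Drifting is prevented by the Kurdyka--{\L}ojasiewicz (KL) property \cite{Loj63,Kurd98,BDLS07}, and jumping by a growth condition. His theorem is the inertial counterpart of a result of Attouch, Bolte and Svaiter \cite{ABS13}.

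The known proof has two layers. The first is \cite[Lemma 3.5]{OCBP14}. It derives a recursion between consecutive step lengths and then controls the position of the iterates and the length of their path by a simultaneous induction. That lemma has a look-ahead hypothesis on the next two iterates. The second layer, in \cite{Ochs18}, verifies this hypothesis by two arguments by contradiction, one over two iterations and one over three.

Shorter arguments are known for related statements. The uniformized KL property \cite{BST14,Ochs16} avoids the induction in global convergence proofs, but it concerns the tail of a sequence that is already known to be bounded. Lewis and Tian \cite[Theorem 5.4]{LT23} give a condensed form of the step-length recursion for single-step methods whose initial value is close to the global infimum. Josz, Lai and Li \cite[Theorem 2.4]{JLL23} treat the momentum method with small step sizes on smooth semi-algebraic functions by means of a separately proved length formula. None of these results covers the theorem of \cite{Ochs18}.

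Several of our ingredients come from earlier work. Bounding the path up to its first exit from a ball goes back to {\L}ojasiewicz; see \cite{AMA05,JLL23,RB23} for discrete versions. When the gradient at the \emph{beginning} of a step is bounded by the length of that step, the usual KL estimate telescopes directly \cite{AMA05,FGP15}. Distinguishing whether a quantity drops by a fixed factor is a standard device for convergence rates \cite{AB09,FGP15}. Closest to our use of it are Colding and Minicozzi \cite[Section 2]{CM25}. For power-type inequalities, they obtain a decay rate in this way and deduce a length bound by a weighted Cauchy--Schwarz inequality and summation by parts. A square root accompanies the desingularizing function in the distance estimates of \cite{FGP15}. That the growth condition implies a quadratic minorant is noted in \cite{JLL23}, and we identify the limit as in \cite{LT23}.

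\paragraph{Contribution.} We prove the theorem of \cite{Ochs18} at full strength, directly from the definitions. Two observations, which we have not found in the literature, make the proof short.
\begin{itemize}
\item For every concave desingularizing function $\varphi$, a combination of $\sqrt t$ and $\varphi(t/4)$ gives a \emph{telescoping bound} for the length of a double step. This replaces the recursion and the simultaneous induction.
\item Only the last double step before an exit is not covered by this bound. It is controlled by a \emph{single use of the growth condition, at the minimizer}. This replaces the look-ahead hypothesis and both arguments that verify it.
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:prelim} recalls the definitions. The complete proof is in Sections~\ref{sec:conditions} and~\ref{sec:local}. Two by-products follow: the optimal growth constant in Section~\ref{sec:growth}, and an application to iPiano in Section~\ref{sec:ipiano}.

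\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $B_r(z)$ for the closed ball with center $z$ and radius $r$. Points of $\R^{2N}$ are written as $z=(z_1,z_2)$ with $z_1,z_2\in\R^N$. Throughout, $\FF\colon\R^{2N}\to\R\cup\{+\infty\}$ is proper and lower semi-continuous (lsc), and $\partial\FF$ is its limiting subdifferential \cite[Definition 8.3]{RW98}. A point $z$ is \emph{critical} if $0\in\partial\FF(z)$. The only property of $\partial\FF$ used in the main proof is Fermat's rule: a local minimizer with finite value is critical \cite[Theorem 10.1]{RW98}.

\begin{definition}[KL property \cite{ABS13}]\label{def:KL}
Let $\partial\FF(z^*)\neq\emptyset$. We say that $\FF$ has the \emph{KL property} at $z^*$ if there are $\eta\in{]0,\infty]}$, a neighborhood $U$ of $z^*$, and a continuous concave function $\varphi\colon{[0,\eta[}\to\R_+$ with $\varphi(0)=0$, of class $C^1$ with $\varphi'>0$ on $]0,\eta[$, such that
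\[
  \varphi'\bigl(\FF(z)-\FF(z^*)\bigr)\,|w|\ge1
\]
whenever $z\in U$, $0<\FF(z)-\FF(z^*)<\eta$ and $w\in\partial\FF(z)$.
\end{definition}

\section{Abstract Convergence Result for KL Functions}

\subsection{The Abstract Conditions}\label{sec:conditions}

Fix $a,b>0$ and a point $z^*=(x^*,x^*)$ at which $\FF$ has the KL property, with $U,\eta,\varphi$ as in Definition~\ref{def:KL}. For a sequence $(x^k)_{k\ge-1}$ in $\R^N$, put $z^k=(x^k,x^{k-1})$. We keep the labels of \cite{Ochs18}; the continuity condition (H3) of that paper plays no role here.
\begin{itemize}
\item[(H1)] For all $k\ge0$, \ $\FF(z^{k+1})+a|x^k-x^{k-1}|^2\le\FF(z^k)$.
\item[(H2)] For all $k\ge0$, some $w^{k+1}\in\partial\FF(z^{k+1})$ satisfies
\[
  |w^{k+1}|\le\tfrac b2\bigl(|x^k-x^{k-1}|+|x^{k+1}-x^k|\bigr).
\]
\item[(H4)] For every $\delta>0$ there are $\rho\in{]0,\delta[}$ and $\nu>0$ such that
\[
  \FF(z)<\FF(y)+\tfrac a4|z_2-y_2|^2
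\]
whenever $z\in B_\rho(z^*)$, $\FF(z)<\FF(z^*)+\nu$ and $y_2\notin B_\delta(x^*)$.
\end{itemize}

We work with the gaps and the lengths of double steps,
\[
  v_k:=\FF(z^k)-\FF(z^*)\quad(k\ge0),\qquad
  D_k:=|x^k-x^{k-1}|+|x^{k-1}-x^{k-2}|\quad(k\ge1).
\]
Suppose that (H1) and (H2) hold and that $v_0<\eta$. Then the $v_k$ are finite and non-increasing. Adding (H1) at $k-1$ and at $k$, and using $\frac12(p+q)^2\le p^2+q^2$, we get for $k\ge1$
\begin{equation}\label{eq:descent}
  \tfrac a2D_k^2\le v_{k-1}-v_{k+1}.
\end{equation}
Condition (H2) says that $|w^k|\le\frac b2D_k$, so the KL inequality gives
\begin{equation}\label{eq:KL}
  1\le\tfrac b2\,\varphi'(v_k)\,D_k\qquad\text{if } z^k\in U\text{ and } v_k>0.
\end{equation}

\subsection{Local Convergence Results}\label{sec:local}

Define the continuous increasing function
\[
  \psi(t):=\sqrt{\frac{8t}{a}}+\frac{4b}{a}\,\varphi\Bigl(\frac t4\Bigr),\qquad 0\le t<\eta,
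\]
and note that $\psi(0)=0$. The first term accounts for the double steps that reduce the gap at least fourfold, and the second term for all others.

\begin{lemma}[telescoping bound]\label{lem:tele}
Assume (H1), (H2) and $v_0<\eta$. If $k\ge1$, $z^k\in U$ and $v_{k+1}\ge0$, then
\begin{equation}\label{eq:tele}
  D_k\le\psi(v_{k-1})-\psi(v_{k+1}).
\end{equation}
\end{lemma}

\begin{proof}
Put $s=v_{k-1}$ and $t=v_{k+1}$, so that $0\le t\le v_k\le s<\eta$. Both terms of $\psi$ are increasing, so it suffices to bound $D_k$ by the decrease of one of them.

If $t\le s/4$, then $\sqrt s\le2(\sqrt s-\sqrt t)$, and \eqref{eq:descent} gives
\[
  D_k\le\sqrt{2s/a}\le\sqrt{8s/a}-\sqrt{8t/a}.
\]
If $t>s/4$, then $v_k>s/4>0$, and hence $\varphi'(v_k)\le\varphi'(s/4)$. Using \eqref{eq:KL}, \eqref{eq:descent} and the concavity of $\varphi$, in this order, we get
\[
  D_k\le\frac b2\,\varphi'\Bigl(\frac s4\Bigr)D_k^2
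     \le\frac ba\,\varphi'\Bigl(\frac s4\Bigr)(s-t)
     \le\frac{4b}a\Bigl(\varphi\Bigl(\frac s4\Bigr)-\varphi\Bigl(\frac t4\Bigr)\Bigr).\qedhere
\]
\end{proof}

The following is the main theorem of \cite{Ochs18} (Theorem 3.2 in the journal version).

\begin{theorem}[abstract local convergence]\label{thm:main}
Let $z^*=(x^*,x^*)$ be a local minimizer of the proper lsc function $\FF$, and let the KL property and (H4) hold at $z^*$. For every $r>0$ there are $u\in{]0,r[}$ and $\mu>0$ with the following property. Every sequence that satisfies (H1), (H2) and
\[
  z^0\in B_u(z^*),\qquad \FF(z^0)<\FF(z^*)+\mu
\]
stays in $B_r(z^*)$, has finite length $\sum_{k\ge0}|x^k-x^{k-1}|<\infty$, and converges to a point $\bar z\in B_r(z^*)$ with $\FF(\bar z)=\FF(z^*)$. This point is a local minimizer and a critical point of $\FF$.
\end{theorem}

\begin{proof}
We may assume that $x^*=0$ and $\FF(z^*)=0$. Choose $\delta\in{]0,r/2]}$ such that the ball $B:=B_{2\delta}(0)$ lies in $U$ and $\FF\ge0$ on $B$. Note that $z^k\in B$ whenever $|x^k|,|x^{k-1}|\le\delta$. Then choose $u>0$ and $\mu\in{]0,\eta[}$ so small that
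\begin{equation}\label{eq:choice}
  \varepsilon:=u+\psi(\mu)\le\delta/4.
\end{equation}

\emph{Step 1: $|x^k|\le\delta$ for all $k$.} Suppose not, and let $n$ be the first index with $|x^n|>\delta$. Since $|x^{-1}|,|x^0|\le u$, we have $n\ge1$. For $1\le k\le n-2$, both $z^k$ and $z^{k+1}$ lie in $B$, so Lemma~\ref{lem:tele} gives $|x^k-x^{k-2}|\le\psi(v_{k-1})-\psi(v_{k+1})$. Summing over every second index, starting from $x^{-1}$ or $x^0$, we obtain
\begin{equation}\label{eq:inside}
  |x^m|\le u+\psi(\mu)=\varepsilon\qquad\text{for } -1\le m\le n-2.
\end{equation}
In particular $|x^{n-2}|\le\frac14|x^n|$, and so $D_n\ge\frac34|x^n|$. Condition (H4) with $z=z^*$ and $y=z^{n+1}$, for which $y_2=x^n$, reads $-v_{n+1}<\frac a4|x^n|^2$. Hence, by \eqref{eq:descent},
\[
  \frac{9a}{32}|x^n|^2\le\frac a2D_n^2\le v_{n-1}-v_{n+1}<\mu+\frac a4|x^n|^2.
\]
Thus $\mu>a\delta^2/32$, and $\psi(\mu)\ge\sqrt{8\mu/a}>\delta/2$. This contradicts \eqref{eq:choice}.

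\emph{Step 2: convergence.} By Step 1, all $z^k$ lie in $B\subset B_r(0)$, so \eqref{eq:tele} holds for all $k\ge1$. Summing over odd $k$ gives
\[
  \sum_{k\ge0}|x^k-x^{k-1}|=D_1+D_3+D_5+\dots\le\psi(v_0).
\]
Therefore $D_k\to0$, and $z^k$ converges to a point $\bar z$ with $|\bar z|\le\sqrt2\,\delta$. The gaps $v_k$ decrease to some $\ell\ge0$. If $\ell>0$, then \eqref{eq:KL} would give $1\le\frac b2\varphi'(\ell)D_k\to0$. So $\ell=0$, and $\FF(\bar z)\le0$ by lower semi-continuity. But $\bar z$ is an interior point of $B$, on which $\FF\ge0$. Hence $\FF(\bar z)=0$, and $\bar z$ is a local minimizer. By Fermat's rule it is critical.
\end{proof}

\begin{remark}
The statement in \cite{Ochs18} also assumes $\FF(z^0)>\FF(z^*)$, and asserts local minimality of $\bar z$ for small $r$. Neither restriction is needed. Sequences that reach the value $\FF(z^*)$ in finitely many steps need no separate treatment, since they fall under the first case of Lemma~\ref{lem:tele}.
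\end{remark}

\begin{remark}
The rescaling of $\varphi$ is what removes the recursion. Concavity bounds $\varphi(s)-\varphi(t)$ from below in terms of $\varphi'(s)$, whereas \eqref{eq:KL} only gives a lower bound for the larger number $\varphi'(v_k)$. The standard proof resolves this mismatch by shifting the index, which brings the previous step length into the estimate. We shift the argument instead, from $s$ to $s/4$. This can fail only when the gap drops fourfold, and then (H1) alone suffices.
\end{remark}

\subsection{The Optimal Growth Constant}\label{sec:growth}

Taking $z=z^*$ and arbitrary $\delta>0$ in (H4) yields the case $q=\frac12$ of the condition
\begin{equation}\label{eq:growth}
  \FF(y)\ge\FF(z^*)-q^2a\,|y_2-x^*|^2\qquad\text{whenever } y_2\ne x^*.
\end{equation}
The sufficient condition for (H4) given in \cite{Ochs18} is the case $q=\frac14$. The true threshold is $q=1$.

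\begin{proposition}
Theorem~\ref{thm:main} remains true if (H4) is replaced by \eqref{eq:growth} for some $q\in{[0,1[}$.
\end{proposition}

\begin{proof}
Only the part of Step 1 after \eqref{eq:inside} changes. If $k\ge0$ and $x^k\ne0$, then (H1) and \eqref{eq:growth} with $y=z^{k+1}$ give $a|x^k-x^{k-1}|^2\le\mu+q^2a|x^k|^2$. Since $\sqrt{\mu/a}\le\varepsilon$, it follows that
\[
  (1-q)|x^k|\le|x^{k-1}|+\varepsilon,
\]
which also holds if $x^k=0$. Applying this for $k=n-1$ and $k=n$, and using \eqref{eq:inside}, we get $(1-q)^2|x^n|\le3\varepsilon$. This contradicts $|x^n|>\delta$ if we require $3\varepsilon\le(1-q)^2\delta$ in addition to \eqref{eq:choice}.
\end{proof}

\begin{example}[failure for $q=1$]
Let $N=1$, and let $\FF(y)=y_2^2$ for $y_2\ne1$ and $\FF(y)=-a$ for $y_2=1$. This function is lsc. At the local minimizer $z^*=0$, it has the KL property with $\varphi(t)=\sqrt t$ and satisfies \eqref{eq:growth} with $q=1$. For $0<\tau\le b/(b+4)$, put $x^{-1}=x^0=\tau$ and $x^k=1$ for $k\ge1$. Then $v_0=v_1=\tau^2$ and $v_k=-a$ for $k\ge2$, so (H1) holds. Condition (H2) holds with $w^1=(0,2\tau)$ and with $w^k=0$ for $k\ge2$, because $(1,1)$ is a global minimizer. These sequences start arbitrarily close to $z^*$, in position and in value, and converge to $(1,1)$.
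\end{example}

\section{Local Convergence of iPiano}\label{sec:ipiano}

Let $h=f+g$ be coercive and bounded from below, where $f\colon\R^N\to\R$ has an $L$-Lipschitz gradient and $g$ is proper, lsc and convex. Let $P$ be the proximal mapping of $\alpha g$, where $\beta\in{[0,1[}$ and $0<\alpha<2(1-\beta)/L$. Starting from a point $x^{-1}=x^0$ with $h(x^0)<\infty$, iPiano iterates
\[
  x^{k+1}=P\bigl(x^k-\alpha\nabla f(x^k)+\beta(x^k-x^{k-1})\bigr).
\]
The case $g=0$ is the Heavy-ball method. By \cite[Section 4.5]{OCBP14}, there are $\kappa,a,b>0$, depending only on $\alpha,\beta,L$, such that every such sequence satisfies (H1) and (H2) for
\[
  H_\kappa(x,y):=h(x)+\kappa|x-y|^2.
\]
For smooth semi-algebraic objectives and sufficiently small step sizes, the growth condition was removed in \cite{JLL23}. Our proof removes it in the whole setting just described.

\begin{corollary}[local convergence of iPiano]
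Let $x^*$ be a local minimizer of $h$, and let $H_\kappa$ have the KL property at $z^*=(x^*,x^*)$. Then the conclusion of Theorem~\ref{thm:main} with $\FF=H_\kappa$ holds for the sequences generated by iPiano, whether or not (H4) holds.
\end{corollary}

\begin{proof}
The point $z^*$ is a local minimizer of $H_\kappa$. Again only the part of Step 1 after \eqref{eq:inside} changes. Since $-\nabla f(x^*)\in\partial g(x^*)$, we have $x^*=P(x^*-\alpha\nabla f(x^*))$. The mapping $P$ is non-expansive and $\alpha L+2\beta<2$. So, with $x^*=0$,
\[
  |x^{k+1}|\le(1+\alpha L+\beta)|x^k|+\beta|x^{k-1}|\le3\max\{|x^k|,|x^{k-1}|\}.
\]
If $n=1$, this gives $|x^n|\le3u$. If $n\ge2$, two applications together with \eqref{eq:inside} give $|x^n|\le9\varepsilon$. Both bounds contradict $|x^n|>\delta$ if we choose $\varepsilon\le\delta/9$ in \eqref{eq:choice}.
\end{proof}

\section{Conclusions}

The local convergence theorem for abstract inertial descent methods follows from one telescoping inequality and one use of the growth condition. The inequality keeps the iterates close to the minimizer until two steps before a possible exit, and it bounds the total length. The growth condition serves only to exclude that last double step. It can therefore be weakened to a quadratic minorant with any constant below $a$, and omitted when the algorithm cannot jump.

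\end{document}
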